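\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{Q}}
\newcommand{\up}{\overline{Q}}

\begin{document}

\title[Separating sorting from marginals]{Separating sorting from marginals; existence, uniqueness and an application to bivariate distribution regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
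Bivariate distribution regression (BDR) decomposes the difference between two joint distributions into composition, marginal and sorting effects. This requires a rule for combining the sorting of one group with the marginals of another. We ask when such a rule can deliver a probability distribution, be reversible, and preserve the concordance order. We prove that it can if and only if each outcome is either continuous or binary. For two continuous outcomes the rule is unique up to four symmetries: it holds the copula fixed. The impossibility and uniqueness rest on a rigidity theorem. If no marginal atom exceeds $3/8$, the concordance order alone determines the ranges of the marginal distribution functions and the subcopula of every joint distribution, up to the same symmetries. The constant $3/8$ is sharp. We assume no continuity, invariance or functional form for the rule, and the results remain true for distributions with densities bounded away from zero and infinity. The local Gaussian correlation, the odds ratios and the checkerboard copula each fail a different one of the three requirements. For continuous outcomes we give the modification of the BDR counterfactual that satisfies all three.

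\section{Introduction}\label{s:intro}

Many empirical questions concern the dependence between two outcomes net of their marginal distributions. Examples are whether earnings are less mobile across generations for sons than for daughters, and whether marriage became more assortative as education expanded. For continuous outcomes it is customary to compare the copulas of \citet{Sklar}, as in \citet{Chetty}. For discrete outcomes it is customary to compare odds ratios, as in \citet{Mosteller} and \citet{ChooSiow}.

\citet{CFMVV}, henceforth CFMVV, propose a single approach for both kinds of outcomes. They model the local Gaussian representation of \citet{CFL} by bivariate distribution regression (BDR), and they extend the counterfactual analysis of \citet{CFM} with a sorting effect. This effect is computed by combining the local correlation of one group with the marginals of another. As we illustrate below, the resulting function can assign negative probability to a cell of a transition matrix. It is natural to hope that a better choice of dependence parameter would remove the problem. We determine when any choice can.

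We impose three requirements on a rule that changes the marginals while holding sorting fixed. The result should be a distribution with the new marginals. Changing the marginals back should restore the original distribution. Finally, if two distributions have the same marginals and one is more concordant at every pair of thresholds, it should remain so after the change.

We obtain three results. First, such a rule exists if and only if each outcome is continuous or binary. In particular, there is none for three levels of education, or for earnings with a mass point at zero. Second, for continuous outcomes the rule must hold the copula fixed, up to exchanging the outcomes or reversing both. This is a converse to Sklar's theorem, in which invariance to monotone transformations is a conclusion and not an assumption. Third, the impossibility is not caused by extreme marginals. Starting from marginals with no atom above $3/8$, the requirements cannot be met for even one change of marginals, however small, unless that change is a relabeling. The constant $3/8$ cannot be increased.

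The difficulties of copulas with discrete outcomes are well known \citep{Marshall,GN}. The closest work in purpose is \citet{Geenens}, who defines dependence as the variation independent complement of the marginals and obtains a representation that generalizes the odds ratio. He takes dependence to be unchanged when one marginal is replaced and the conditional distributions are kept. \citet{CCMZ} and \citet{IOSY} axiomatize scalar indices of assortativeness, using a similar invariance for the odds ratio. \citet{Naszodi} compares particular methods of constructing counterfactual tables. We impose no invariance and consider all rules at once. Our substantive requirement is respect for the concordance order, the standard ordinal notion of sorting \citep{Tchen,ET,AS}.

Mathematically, we classify order isomorphisms between Fr\'echet classes, which to our knowledge has not been done even for copulas. We start from the observation of \citet{NU} that quasi-copulas form the order completion of copulas. The irreducible elements of this completion are a continuous analog of those found by \citet{LS} for the Bruhat order, whose automorphisms are known \citep{Waterhouse}. Recovering points from a lattice of functions goes back to \citet{Kaplansky}, and recognizing lines as totally ordered intervals is familiar from the study of causal orders \citep{Zeeman}. Atoms break up these lines, so our proof also uses the nonnegativity of rectangle probabilities.

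Section \ref{s:bdr} reviews BDR. Section \ref{s:rules} defines admissible rules. Section \ref{s:theory} states the main results. Section \ref{s:ill} gives a numerical illustration and Section \ref{s:concl} concludes. The proofs are in the Appendix.

\section{Bivariate Distribution Regression}\label{s:bdr}

Let $(Y,W)$ be the outcomes and $X$ the covariates. In group $d\in\{0,1\}$ the BDR model is
\begin{equation}\label{eq:bdr}
F^d_{Y,W\mid X}(y,w\mid x)=\Phi_2\big(x'\mu^d_y,\,x'\nu^d_w;\,g(x'\delta^d_{yw})\big),
\end{equation}
where $\Phi_2(\cdot,\cdot;\rho)$ is the standard bivariate normal distribution function with correlation $\rho$ and $g$ is a link. CFMVV build their decomposition from the functions
\begin{equation}\label{eq:cf}
F^{(j,k,l,m)}_{Y,W}(y,w)=\int\Phi_2\big(x'\mu^j_y,\,x'\nu^k_w;\,g(x'\delta^l_{yw})\big)\,\mathrm dF^m_X(x).
\end{equation}
The sorting effect is $F^{(1,1,1,0)}_{Y,W}-F^{(1,1,0,0)}_{Y,W}$.

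At each $x$, the integrand in \eqref{eq:cf} takes the joint distribution of group $l$ and gives it the marginals of groups $j$ and $k$. We study operations of this kind. We fix $x$ and drop it from the notation, so the operation may depend on $x$ in any way.

\section{Counterfactual Rules}\label{s:rules}

Let $M=(F_Y,F_W)$ be a pair of marginal distribution functions, always assumed nondegenerate. Let $\Gamma(M)$ be the set of joint distribution functions with these marginals. We call a member \emph{regular} if it has a density with respect to the product of its marginals that is bounded away from zero and infinity. For a finite table this means that all cells are positive. Let $\Gamma_+(M)$ be the set of regular members. Throughout, $\mG$ stands for either $\Gamma$ or $\Gamma_+$, and the theorems hold for both choices.

The \emph{concordance order} on $\mG(M)$ is the pointwise order. The relation $F\le F'$ holds exactly when every bounded continuous supermodular function has a weakly larger mean under $F'$ \citep{Tchen}.

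A \emph{rule} on a collection $\mM$ of pairs of marginals is a family of maps $T_{M,\tilde M}$, for $M,\tilde M\in\mM$, with domain $\mG(M)$. We interpret $T_{M,\tilde M}F$ as the counterfactual with the sorting of $F$ and the marginals $\tilde M$. The rule is \emph{admissible} if it satisfies the following.

\begin{assumption}[Admissibility]\label{ass:adm}
For all $M,\tilde M\in\mM$ and $F,F'\in\mG(M)$:
(1) Validity: $T_{M,\tilde M}F\in\mG(\tilde M)$.
(2) Reversibility: $T_{M,M}F=F$ and $T_{\tilde M,M}T_{M,\tilde M}F=F$.
(3) Monotonicity: $F\le F'$ implies $T_{M,\tilde M}F\le T_{M,\tilde M}F'$.
\end{assumption}

Reversibility says that having the same sorting is a reflexive and symmetric relation. Monotonicity only restricts comparisons in which the marginals coincide and all supermodular criteria agree. If it fails, one group can be unambiguously more assortative than another with identical marginals, and yet have a negative sorting effect at some threshold when both are standardized to other marginals.

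\begin{remark}[Dependence parameters]
Suppose that each $\mG(M)$ is parameterized bijectively as $\{F_{M,\theta}:\theta\in\Theta\}$, with $\Theta$ not depending on $M$. Suppose also that whether $F_{M,\theta}\le F_{M,\theta'}$ does not depend on $M$. Then holding $\theta$ fixed is an admissible rule. Conversely, an admissible rule gives such a parameterization, with $\Theta=\mG(M_0)$ and $F_{M,\theta}=T_{M_0,M}\theta$. Our question is therefore whether there is a dependence parameter, of any dimension, whose range and ordinal meaning are both free of the marginals.
\end{remark}

\section{Characterization Theory}\label{s:theory}

Let $A$ and $B$ be the closures of the ranges of $F_Y$ and $F_W$. The \emph{gaps} of $A$ are the components of $[0,1]\setminus A$, and their lengths are the masses of the atoms of $Y$. Let $\mC(A,B)$ be the set of \emph{subcopulas}, that is, restrictions of copulas to $A\times B$. By Sklar's theorem, $F=C(F_Y,F_W)$ identifies $\Gamma(M)$ with $\mC(A,B)$ as an ordered set. A tilde marks the corresponding objects for $\tilde M$.

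The \emph{four symmetries} are the identity, the two maps
\[
C^\top(u,v):=C(v,u),\qquad \check C(u,v):=u+v-1+C(1-u,1-v),
\]
and their composition. The first map exchanges the outcomes and the second reverses both. An \emph{order isomorphism} is a bijection $T$ such that $F\le F'$ if and only if $TF\le TF'$. Under Assumption \ref{ass:adm}, every $T_{M,\tilde M}$ is an order isomorphism.

\begin{theorem}[Rigidity of the concordance order]\label{thm:rigid}
(i) Suppose that no atom of $F_Y$ or $F_W$ has mass above $3/8$, and let $\tilde M$ be arbitrary. Then every order isomorphism $T:\mG(M)\to\mG(\tilde M)$ acts on subcopulas as one of the four symmetries. In particular, one exists if and only if
\begin{equation}\label{eq:ranges}
(\tilde A,\tilde B)\in\{(A,B),\ (B,A),\ (1-A,1-B),\ (1-B,1-A)\}.
\end{equation}
(ii) The constant is sharp. Let $M_h$ have both marginals on $\{1,2,3,4\}$ with masses $(1/2-h,\,h,\,h,\,1/2-h)$. The sets $\mG(M_h)$, $3/8<h<1/2$, are all order isomorphic.
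\end{theorem}

Part (i) covers discrete, continuous and mixed outcomes. For example, the set of quintile transition matrices is not order isomorphic to the set of $5\times5$ tables with any other margins.

The next result has no restriction on the atoms. Given $M_0$, let $\mM(M_0)$ be the collection of all pairs whose components have the same null sets as those of $M_0$. This formalizes common support across groups. We call a marginal \emph{continuous} if it has no atoms and \emph{binary} if it is supported on two points.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
(i) An admissible rule on $\mM(M_0)$ exists if and only if each component of $M_0$ is continuous or binary.

(ii) If both components are continuous, every admissible rule has the form
\[
T_{M,\tilde M}F=(\gamma_{M,\tilde M}C)(\tilde F_Y,\tilde F_W),
\]
where $C$ is the copula of $F$ and $\gamma_{M,\tilde M}$ is one of the four symmetries. Suppose also that $r\mapsto T_{M,(1-r)M+r\tilde M}F(y,w)$ is continuous on $[0,1]$ for all $F,y,w$. Then $\gamma_{M,\tilde M}$ is the identity.
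\end{theorem}

For two binary outcomes, holding the local Gaussian correlation fixed is admissible. For one binary and one continuous outcome, holding the ROC curve fixed is admissible. For two continuous outcomes, Theorem \ref{thm:main} determines the counterfactual.

\begin{corollary}[Admissible BDR counterfactual]\label{cor:bdr}
Suppose that \eqref{eq:bdr} holds with continuous conditional marginals that have the same null sets in both groups. Apply at each $x$ any admissible rule, with $\mG=\Gamma$, that has the continuity property in Theorem \ref{thm:main}(ii). The counterfactual joint distribution is then
\begin{equation}\label{eq:new}
\int\Phi_2\big(x'\mu^j_y,\,x'\nu^k_w;\,g(x'\delta^l_{y^*w^*})\big)\,\mathrm dF^m_X(x),
\end{equation}
where $y^*=y^*(y,x)$ and $w^*=w^*(w,x)$ solve $x'\mu^l_{y^*}=x'\mu^j_y$ and $x'\nu^l_{w^*}=x'\nu^k_w$.
\end{corollary}

Indeed, the integrand equals $F^l_{Y,W\mid X}(y^*,w^*\mid x)$, which is the conditional copula of group $l$ evaluated at the new marginals. Thus the local correlation must be carried over at equal conditional ranks, whereas \eqref{eq:cf} carries it over at equal outcome levels. No parameters beyond those of BDR are needed.

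\begin{remark}[Approximate admissibility]
Let $M$ be as in Theorem \ref{thm:rigid}(i), suppose that \eqref{eq:ranges} fails, and fix a Lipschitz constant for the uniform norm. There is $\eps>0$ such that any two valid maps between $\Gamma(M)$ and $\Gamma(\tilde M)$, one in each direction and with this constant, violate reversibility or monotonicity by at least $\eps$. Otherwise, as both sets are compact, the Arzel\`a--Ascoli theorem would produce an order isomorphism in the limit.
\end{remark}

\section{Numerical Illustration}\label{s:ill}

One table shows how three standard rules fail. Let $Y\in\{1,2,3\}$ and $W\in\{1,2\}$ have the probabilities
\[
\begin{array}{c|ccc}
 & Y=1 & Y=2 & Y=3\\ \hline
W=1 & 7/30 & 3/30 & 5/30\\
W=2 & 3/30 & 7/30 & 5/30
\end{array}
\]
Both marginals are uniform, $F(1,1)=7/30$ and $F(2,1)=1/3$. Hence $F$ is more concordant than independence, and its local correlation at $(2,1)$ is zero. Let $\tilde M$ differ from $M$ only in that $\tilde F_Y(2)=2/5$.

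\subsection{Local Gaussian Correlation}
This is the rule in \eqref{eq:cf}, with an intercept as the only covariate. It is monotone and reversible because $\Phi_2$ is strictly increasing in $\rho$. It is not valid. Moving to $\tilde M$ gives $TF(1,1)=7/30$ and $TF(2,1)=1/5$, so the cell $(Y,W)=(2,1)$ has probability $-1/30$. Spreading each cell uniformly over a unit square gives the same failure with continuous outcomes.

The failure is general. Take any $F$ with local correlation $\rho$, and thresholds with $0<F_Y(y)<F_Y(y')<1$ and $0<F_W(w)<1$. Set $\tilde F_Y(y)=\tilde F_W(w)=1/2$ and let $\tilde F_Y(y')\downarrow1/2$. Validity forces $\Phi_2(0,0;\rho(y,w))=\Phi_2(0,0;\rho(y',w))$, and the same argument applies to $w$. A local correlation is therefore compatible with all marginals in $\mM(M)$ only if it is constant.

\subsection{Odds Ratios}
Rescaling the rows and columns of a positive table is valid and reversible, and it preserves independence. It is not monotone. Reweighting $Y$ to the masses $(1/4,1/2,1/4)$ gives $\tilde F_W(1)=0.45$ and $TF(2,1)=0.325$. This is below the value $0.3375$ under independence.

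\subsection{Checkerboard Copula}
Interpolating the subcopula bilinearly, which amounts to breaking ties at random, is valid and monotone. It is not reversible. Moving to $\tilde M$ gives $TF(2,1)=19/75$. Moving back gives $49/135$ in place of $1/3$.

By Theorem \ref{thm:main}, no rule on $3\times2$ tables avoids all three failures.

\section{Conclusion}\label{s:concl}

Sorting can be separated from the marginals, consistently with the concordance order, exactly when each outcome is continuous or binary. For two continuous outcomes the copula is essentially the only way to do so, and \eqref{eq:new} implements it in BDR. In the cases where no admissible rule exists, a decomposition must give up one of the three requirements or restrict the set of joint distributions. We have not classified all isomorphic pairs of marginals with atoms above $3/8$. We also leave open inference on \eqref{eq:new} and the case of three or more outcomes.

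\appendix
\section{Proofs}

\subsection{Notation and Auxiliary Results}

Write $\mC=\mC(A,B)$, $A^\circ=A\setminus\{0,1\}$ and $B^\circ=B\setminus\{0,1\}$. For $z=(a,b)$ and $z'=(a',b')$ let
\[
L(z)=(a+b-1)^+,\qquad U(z)=\min(a,b),\qquad D(z,z')=(a'-a)^++(b'-b)^+.
\]
Then $D(z,z')+D(z',z)=\|z-z'\|_1$. Also $D(z,z')\le D(z,z'')+D(z'',z')$, with equality exactly when $z''$ lies in the rectangle spanned by $z$ and $z'$.

Let $\mQ$ be the set of functions $Q$ on $A\times B$ with $L\le Q\le U$ and $Q(z')-Q(z)\le D(z,z')$ for all $z,z'$. It contains $\mC$ and is closed under pointwise suprema and infima. Both sets are compact in the uniform norm. For $p=(z,t)$ with $L(z)\le t\le U(z)$, put
\[
\lo_p=\max\{L,\ t-D(\cdot,z)\},\qquad \up_p=\min\{U,\ t+D(z,\cdot)\}.
\]
On $[0,1]^2$ these are copulas with value $t$ at $z$ \citep[Theorem 3.2.3]{Nelsen}. For $Q\in\mQ$,
\begin{equation}\label{eq:bounds}
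Q(z)\ge t\iff Q\ge\lo_p,\qquad Q(z)\le t\iff Q\le\up_p .
\end{equation}
In particular, each $Q\in\mQ$ is both a supremum and an infimum of members of $\mC$. We say that $Q$ \emph{passes through} $p$ if $Q(z)=t$.

Define
\[
\Omega=\{(z,t):z\in A^\circ\times B^\circ,\ L(z)<t<U(z)\}.
\]
The points of $\Omega$ with a given $z$ form the \emph{fiber} over $z$. By the coordinates of a point we mean the two coordinates of $z$. For $p=(z,t)$ and $q=(z',t')$, write $p\preceq q$ if $t'-t\ge D(z,z')$. This is a partial order. When $t>L(z)$, it is equivalent to $\lo_p\le\lo_q$ by \eqref{eq:bounds}.

Distinct points $p\preceq q$ of $\Omega$ form a \emph{tight} pair if $t'-t=D(z,z')$, that is, if $\lo_q$ passes through $p$. The order interval of a tight pair in $\Omega$ is
\begin{equation}\label{eq:interval}
[p,q]=\{(z'',\,t+D(z,z'')):z''\in A\times B\text{ in the rectangle spanned by }z,z'\}.
\end{equation}
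These points lie in $\Omega$ because $L,U\in\mQ$. A tight pair is \emph{axial} if $z$ and $z'$ differ in only one coordinate, which we say the pair \emph{moves}. By \eqref{eq:interval}, a tight pair is axial exactly when $[p,q]$ is totally ordered.

\begin{lemma}[Tables with prescribed zeros]\label{lem:table}
Let positive row sums $r_i$ and column sums $c_j$ have a common total $N$. Let $E$ be a set of cells, no two in the same row or column, with $r_i+c_j<N$ for $(i,j)\in E$. Then some nonnegative table with these sums vanishes exactly on $E$.
\end{lemma}

\begin{proof}
By the supply and demand theorem \citep{Gale}, a nonnegative table vanishing on $E$ exists if $\sum_{I}r_i+\sum_Jc_j\le N$ whenever $I\times J\subset E$. The only nonempty such products are single cells. Reserve a small mass for every cell outside $E$ and apply this to the remaining sums.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
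Let $p,q\in\Omega$ be incomparable and have different $i$th coordinates. Let $\{p,p_1\}$ be an axial pair that moves the $i$th coordinate, and let $\{q,q_1\}$ be any axial pair. If $p_1$ and $q_1$ are close enough to $p$ and $q$, some copula passes through all four points.
\end{lemma}

\begin{proof}
Take $i=1$, $p=(z,t)$ and $q=(z',t')$. Incomparability gives $\lo_p(z')<t'<\up_p(z')$, so a mixture of $\lo_p$ and $\up_p$ passes through $p$ and $q$. The same holds for all values near $(t,t')$. Hence there are three copulas whose values at $(z,z')$ form a triangle with $(t,t')$ in its interior.

Let $H$ be the interval between the first coordinates of $p$ and $p_1$. A copula through $p$ passes through $p_1$ if all the mass of the strip $H\times[0,1]$ lies on a specified side of the second coordinate of $p$. The pair $\{q,q_1\}$ imposes a similar condition on a thin strip $H'\times[0,1]$ or $[0,1]\times K'$. In the first case $H\cap H'=\emptyset$ by hypothesis. In either case we can choose the missing intervals so that $H\times K$ and $H'\times K'$ are squares on the required sides, with $H\cap H'=K\cap K'=\emptyset$.

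Modify each of the three copulas as follows. Delete all mass with first coordinate in $H\cup H'$ or second coordinate in $K\cup K'$. Add uniform masses $|H|$ and $|H'|$ on the two squares. Each marginal now falls short of Lebesgue measure by a nonnegative measure, which vanishes on $H\cup H'$ and on $K\cup K'$, respectively. Add the product of these two deficits divided by their common total mass, if that mass is positive.

The result is a copula that satisfies both strip conditions and is within $2(|H|+|H'|)$ of the original. For thin strips the perturbed triangle still contains $(t,t')$. A mixture of the three modified copulas then passes through all four points.
\end{proof}

\begin{lemma}[The induced map on points]\label{lem:points}
An order isomorphism $T:\mC\to\tilde\mC$ extends to an order isomorphism $\mQ\to\tilde\mQ$. There is a homeomorphism $\varphi:\Omega\to\tilde\Omega$ such that, for $Q\in\mQ$ and $(\tilde z,\tilde t)=\varphi(z,t)$,
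\begin{equation}\label{eq:sign}
\operatorname{sign}\{Q(z)-t\}=\operatorname{sign}\{TQ(\tilde z)-\tilde t\}.
\end{equation}
Both $\varphi$ and $\varphi^{-1}$ preserve $\preceq$, tight pairs and axial pairs.
\end{lemma}

\begin{proof}
Define $TQ=\sup\{TC:C\in\mC,\ C\le Q\}$. For $C'\in\mC$ we have $TQ\le TC'$ if and only if $Q\le C'$. Hence $TQ=\inf\{TC':C'\in\mC,\ C'\ge Q\}$, and so $TC\le TQ$ if and only if $C\le Q$. The same construction applied to $T^{-1}$ therefore gives a monotone inverse.

Call $Q\ne L$ \emph{irreducible} if $Q=Q_1\vee Q_2$ with $Q_1,Q_2\in\mQ$ implies $Q\in\{Q_1,Q_2\}$. By \eqref{eq:bounds}, $\lo_{(z,t)}$ is irreducible when $t>L(z)$. Conversely, let $Q$ be irreducible and write $Q=\sup_{z\in A\times B}\lo_{(z,Q(z))}$. Cover the index set by finitely many compact sets of small diameter. The supremum over one of them equals $Q$. Repeating gives nested compact sets that shrink to a point $z$, and continuity gives $Q=\lo_{(z,Q(z))}$.

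As $T$ preserves irreducibility, $T\lo_p=\lo_{\varphi(p)}$ defines an order isomorphism $\varphi$ between the sets of points with $L(z)<t\le U(z)$. For such a point,
\[
\up_p=\sup\{Q\in\mQ:Q(z)<t\}=\sup\{Q\in\mQ:Q\not\ge\lo_p\},
\]
so $T\up_p=\up_{\varphi(p)}$. Moreover, $p\in\Omega$ exactly when $\up_p$ is not the greatest element $U$. Thus $\varphi(\Omega)=\tilde\Omega$, and \eqref{eq:sign} follows from \eqref{eq:bounds}. The characterizations of tight and axial pairs above show that they are preserved.

Finally, the sets $\{(z,t)\in\Omega:Q(z)<t<Q'(z)\}$, with $Q,Q'\in\mQ$, are open. They form a base: for $Q=\up_{(z_0,t_0-\eps)}$ and $Q'=\lo_{(z_0,t_0+\eps)}$ the set contains $(z_0,t_0)$, and its points satisfy $\|z-z_0\|_1<2\eps$ and $|t-t_0|<\eps$. By \eqref{eq:sign}, $\varphi$ maps this base onto the corresponding base of $\tilde\Omega$.
\end{proof}

Let $\mC_+$ be the set of restrictions to $A\times B$ of copulas with a density in $[c,1/c]$ for some $c>0$. Bilinear interpolation across the gaps shows that it corresponds to $\Gamma_+(M)$.

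\begin{lemma}[Regular distributions]\label{lem:reg}
Every order isomorphism $T:\mC_+\to\tilde\mC_+$ extends to an order isomorphism $\mC\to\tilde\mC$.
\end{lemma}

\begin{proof}
For a copula $R$, let $R^n$ be its bilinear interpolation from the grid of mesh $1/n$. It is a copula with density at most $n$, and $R^n\to R$ uniformly. Mixing it with $\Pi(u,v)=uv$ shows that $\mC_+$ is dense in $\mC$.

\textsc{Step 1.} (Common bounds). Let $C$ have a density in $[c,1/c]$. We claim that $L^n\le C\le U^n$ for large $n$. Outside the diagonal grid squares $U^n=U$. On the first diagonal square $C\le uv/c\le nuv=U^n$. On the $k$th, for $2\le k\le cn/2$,
\[
C\le k^2/(cn^2)\le(k-1)/n\le U^n.
\]
The squares near $(1,1)$ are symmetric. The remaining ones lie in $[c/4,1-c/4]^2$ for large $n$, and there $U-C\ge c^3/16$ while $U-U^n\le1/n$. Reversing one outcome gives the lower bound.

Any two regular copulas can be written as $(1-\eta)C_i+\eta\Pi$, $i=1,2$, with $C_i$ regular and $\eta>0$. They therefore lie between the regular copulas $(1-\eta)L^n+\eta\Pi$ and $(1-\eta)U^n+\eta\Pi$ for large $n$. It follows that the set $\mQ_+$ of members of $\mQ$ lying between two members of $\mC_+$ is a lattice.

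\textsc{Step 2.} (Extension to $\mQ_+$). Let $Q\in\mQ_+$, and let $C$ be a regular copula with $C\le Q$ on $A\times B$. Fix $z\in A^\circ\times B^\circ$ and $t\in(L(z),Q(z))$. On $[0,1]^2$ put $R=\lo_{(z,t)}$ and $R_0=\lo_{(z,Q(z))}$.

Since $t<U(z)$, we have $R=L$ near the boundary of the square. Hence $R^n=L^n\le C$ on a fixed neighborhood of the boundary for large $n$. On the compact remainder $R<R_0\vee C$. Thus $R^n\le R_0\vee C$ everywhere for large $n$, and $R_0\vee C\le Q$ on $A\times B$. The copula $(1-\eta)R^n+\eta C$ is regular, lies below $Q$, and has value arbitrarily near $t$ at $z$.

Therefore $Q$ is a supremum of members of $\mC_+$. Reversing one outcome shows that it is also an infimum of them. The first paragraph of the proof of Lemma \ref{lem:points} now extends $T$ to an order isomorphism $\mQ_+\to\tilde\mQ_+$. The extension preserves suprema and infima of families bounded in $\mQ_+$. Hence it preserves limits of sequences bounded in $\mQ_+$.

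\textsc{Step 3.} (Passage to the closure). Take sequences in $\mC_+$ with $C_n\to C$, $C'_n\to C'$, $TC_n\to E$ and $TC'_n\to E'$, where $C\le C'$. For $G\le H$ in $\mC_+$, Step 2 gives
\[
(E\vee TG)\wedge TH=T\{(C\vee G)\wedge H\}\le T\{(C'\vee G)\wedge H\}=(E'\vee TG)\wedge TH .
\]
We can choose $TG$ and $TH$ arbitrarily near $L$ and $U$, so $E\le E'$. Taking $C=C'$ and using compactness shows that $\lim TC_n$ exists and depends only on $C$. This defines a monotone extension $\mC\to\tilde\mC$. The extension of $T^{-1}$ is its inverse.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

By Lemma \ref{lem:reg}, it suffices in part (i) to consider $T:\mC\to\tilde\mC$. Let $\varphi$ be given by Lemma \ref{lem:points}. Every interval $(s,s+3/8]\subset[0,1]$ meets both $A$ and $B$. In particular, $A^\circ$ and $B^\circ$ have at least two points each.

\textsc{Step 1.} (Fibers are mapped onto fibers). The connected components of $\Omega$ lie over the sets $I\times J$, where $I$ and $J$ are components of $A^\circ$ and $B^\circ$. Each of $I$ and $J$ is a point or an interval. By invariance of domain, $\varphi$ maps a component onto a component of the same dimension. A one-dimensional component is a fiber, so only dimensions two and three need an argument.

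Let $p=(a,b,t)\in\Omega$ with $a$ interior to $A$. Choose $b'\in B^\circ\setminus\{b\}$ and $t'$ strictly between $\lo_p(a,b')$ and $\up_p(a,b')$. This is possible because $L(a,b)<t<U(a,b)$. Then $q=(a,b',t')$ is in $\Omega$ and is incomparable with $p$. For small $\eps>0$ put
\[
(p_\eps,q_\eps)=
\begin{cases}
\big((a+\eps,b,t+\eps),\ (a+\eps,b',t')\big)&\text{if }b'>b,\\
\big((a+\eps,b,t),\ (a+\eps,b',t'+\eps)\big)&\text{if }b'<b.
\end{cases}
\]
The pairs $\{p,p_\eps\}$ and $\{q,q_\eps\}$ are axial. No copula passes through these four points, since it would give a rectangle the mass $-\eps$. By \eqref{eq:sign}, none passes through their images.

The points $\varphi(p_\eps)$ lie in the order interval of a single axial pair starting at $\varphi(p)$. Hence the pairs $\{\varphi(p),\varphi(p_\eps)\}$ all move the same coordinate $i$. Letting $\eps\to0$, Lemma \ref{lem:glue} shows that $\varphi(p)$ and $\varphi(q)$ have the same $i$th coordinate. Now vary $t$ slightly and keep $q$ fixed. Incomparability persists, and $i$ does not change by continuity. Thus the $i$th coordinate of $\varphi$ is constant along the fiber near $p$.

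In dimension two, we may assume by symmetry that $I$ is the interval. The coordinate other than $i$ is constant on the whole image component, so both coordinates are locally constant along the fiber.

In dimension three, take $(a,b)$ interior to $I\times J$. Apply the argument with $b'>b$, and again with the two outcomes exchanged. The points $(a+\eps,b,t+\eps)$ and $(a,b+\eps,t+\eps)$ are incomparable. Both lie in the interval of the tight pair $p\preceq(a+\eps,b+\eps,t+2\eps)$. By \eqref{eq:interval}, their images would be comparable if they differed from $\varphi(p)$ in the same coordinate. The two applications therefore cover both coordinates.

Continuity handles the endpoints of $I$ and $J$, so $\varphi$ maps each fiber into a fiber. The image is open in that fiber and closed in $\tilde\Omega$, so it is the whole fiber. With \eqref{eq:sign} we obtain
\begin{equation}\label{eq:local}
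TC(\sigma(z))=\tau_z(C(z)),\qquad z\in A^\circ\times B^\circ,\ C\in\mC.
\end{equation}
Here $\sigma$ is a bijection onto $\tilde A^\circ\times\tilde B^\circ$, and $\tau_z$ is an increasing homeomorphism from $[L(z),U(z)]$ onto $[L(\sigma(z)),U(\sigma(z))]$.

\textsc{Step 2.} (Rows and columns are preserved). Call $z$ and $z'$ \emph{linked} if some axial pair lies over them. Both $\sigma$ and $\sigma^{-1}$ preserve this relation. Over $(a,b)$ and $(a',b)$ with $a<a'$, an axial pair has $t'=t$ or $t'=t+a'-a$. The first is possible exactly when $a'-a<1-b$, and the second exactly when $a'-a<b$. Hence the two points are linked if and only if
\begin{equation}\label{eq:link}
|a'-a|<\max(b,1-b).
\end{equation}
The same criterion holds with the outcomes exchanged, and in the target.

Call a pair of points of $A^\circ$, or of $B^\circ$, \emph{short} if their distance is in $(0,1/2)$. Any two points of $A^\circ$, or of $B^\circ$, are joined by a finite monotone chain of short pairs. The product of two short pairs is a \emph{short rectangle}. Its corners form a cycle of four links without a linked diagonal, and so do their images.

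Four distinct points in which cyclically consecutive ones share a coordinate either form a rectangle or lie on one line parallel to an axis. In the second case, \eqref{eq:link} shows that the two neighbors of an extreme point are linked, which is excluded. So $\sigma$ maps short rectangles to rectangles, and sides to sides.

Opposite sides have parallel images and adjacent sides have perpendicular images. Since every short pair of $A^\circ$ forms a rectangle with every short pair of $B^\circ$, all horizontal sides have images of one orientation and all vertical sides have the other. After composing $T$ with $C\mapsto C^\top$ if necessary, we conclude that
\[
\sigma(a,b)=(\alpha(a),\beta(b))
\]
for bijections $\alpha:A^\circ\to\tilde A^\circ$ and $\beta:B^\circ\to\tilde B^\circ$.

\textsc{Step 3.} (Empty rectangles force local linearity). A short rectangle, with $a<a'$ and $b<b'$, divides the square into a $3\times3$ table. Let $(t_{00},t_{01},t_{10},t_{11})$ be the values of a subcopula at $(a,b)$, $(a,b')$, $(a',b)$ and $(a',b')$. The possible values form the polytope $\mP$ on which the nine cells are nonnegative. By \eqref{eq:local}, the four corresponding maps $\tau_{00},\ldots,\tau_{11}$ carry $\mP$ onto the polytope $\tilde\mP$ of the image rectangle.

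Consider any table in which only the central cell vanishes. One exists by Lemma \ref{lem:table}. Its four points lie in $\Omega$ because the corner cells are positive. No two adjacent ones form a tight pair because the four side cells are positive. These two properties pass to the image, whose eight outer cells are therefore positive. The image is a boundary point of $\tilde\mP$, so its central cell vanishes.

Lowering $t_{00}$ slightly leaves $\mP$. Lowering the value at $\sigma(a,b)$ must therefore make the central cell of the image negative. Hence $\sigma(a,b)$ is the lower left or upper right corner, that is,
\[
\{\alpha(a')-\alpha(a)\}\{\beta(b')-\beta(b)\}>0 .
\]
This holds for all short pairs, so $\alpha$ and $\beta$ are both increasing or both decreasing. After composing $T$ with $C\mapsto\check C$ if necessary, both are increasing.

For small $r$ and $s$, the values $(t_{00}+r+s,\,t_{01}+r,\,t_{10}+s,\,t_{11})$ again give a table in which only the central cell vanishes. Therefore
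\[
\tau_{00}(t_{00}+r+s)+\tau_{11}(t_{11})=\tau_{01}(t_{01}+r)+\tau_{10}(t_{10}+s).
\]
It follows that $r\mapsto\tau_{00}(t_{00}+r)-\tau_{00}(t_{00})$ is additive near zero. It is continuous, so $\tau_{(a,b)}$ is affine near $t_{00}$.

\textsc{Step 4.} (All the maps $\tau_z$ are affine with one slope). Let $(z,t),(z',t)\in\Omega$, and let $z_0$ be the coordinatewise minimum of $z$ and $z'$. Then $(z_0,t)\in\Omega$ and $D(z,z_0)=0$, so $(z,t)\preceq(z_0,t)$ is tight unless $z=z_0$. Its image is tight and $D(\sigma(z),\sigma(z_0))=0$, which gives $\tau_z(t)=\tau_{z_0}(t)$. The same holds for $z'$. Thus $\tau_z(t)=f(t)$ on $\Omega$ for a single function $f$.

Fix $t\in(0,1/4)$. Choose $a\in A\cap(t,t+3/8]$ and $a'\in A\cap(a,a+3/8]$, so that $a'<1$. Choose $b$ and $b'$ likewise. Consider the row sums $(a-t,\,a'-a,\,1-a')$ and the column sums $(b-t,\,b'-b,\,1-b')$. Their total is $1-t>3/4$, and the first two entries of each are at most $3/8$. By Lemma \ref{lem:table}, some table with these sums vanishes exactly at the cells $(1,1)$ and $(2,2)$. Adding $t$ to the cell $(1,1)$ gives a table as in Step 3 with $t_{00}=t$. Hence $f$ is locally affine on $(0,1/4)$, and so it has a constant slope $\lambda_1>0$ there.

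A point $(a,b,t)\in\Omega$ determines four quadrant masses,
\[
(m_1,m_2,m_3,m_4)=(t,\ a-t,\ b-t,\ 1-a-b+t).
\]
Reverse the same outcome in both the source and the target. This reverses both orders, so it turns $T$ into another order isomorphism of the form \eqref{eq:local} with increasing $\alpha$ and $\beta$. It permutes the quadrants and does not change the slopes of the maps $\tau_z$. Consequently there are constants $\lambda_1,\dots,\lambda_4$ such that $\tau_z$ is affine with slope $\lambda_i$ near $t$ whenever $m_i<1/4$.

Take $a\in A\cap(0,3/8]$, $b\in B\cap(1/4,5/8]$ and $t=a/2$. This point is in $\Omega$ and has $m_1=m_2<1/4$, so $\lambda_1=\lambda_2$. Exchanging and reversing outcomes shows that all four slopes equal one number $\lambda$. The masses sum to one, so some $m_i$ is below $1/4$ at all but at most one point of each fiber. By continuity, $\tau_z(t)-\lambda t$ is constant for each $z$.

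\textsc{Step 5.} (Conclusion of part (i)). Take finite grids $A_0\subset A$ and $B_0\subset B$ that contain $0$ and $1$ and have mesh below $1/2$. They can include any prescribed points. Let $\alpha$ and $\beta$ fix $0$ and $1$. By Step 4, $T$ induces a map $P\mapsto\lambda P+R$ from the tables on $A_0\times B_0$ to those on $\alpha(A_0)\times\beta(B_0)$, for a constant matrix $R$. This map is onto, because every table extends to a copula. It is an affine bijection of polytopes and so preserves their relative interiors, which are the positive tables.

For each cell, Lemma \ref{lem:table} gives a table $P$ that vanishes only there. Nonnegativity of the images shows that $R\ge0$. The image of $P$ is not positive, and it can vanish only at that same cell. Hence $R=0$, and comparing total masses gives $\lambda=1$. The two tables coincide, so $\alpha$ and $\beta$ are identities and $TC=C$. Undoing the normalizations in Steps 2 and 3, the original $T$ is one of the four symmetries. Conversely, each symmetry is an order isomorphism that preserves regularity.

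\textsc{Step 6.} (Sharpness). Rescale the tables in $\Gamma(M_h)$ to have row and column sums $(1,k,k,1)$. Then $h=k/(2k+2)$, and $h>3/8$ means $k>3$. Let $\tilde k>3$ be another value. For a table $P$ put $c=P_{11}+P_{12}+P_{21}+P_{22}$. The outer rows and columns sum to one, so
\begin{equation}\label{eq:slack}
P_{22},P_{33}\ge(c-2)^+,\qquad P_{23},P_{32}\ge(k-1-c)^+ .
\end{equation}
Let $\theta(c)=\min\{1,(c-2)^+/(k-3)\}$. Add $(\tilde k-k)\theta(c)$ to $P_{22}$ and $P_{33}$, and add $(\tilde k-k)(1-\theta(c))$ to $P_{23}$ and $P_{32}$. The new sums are $(1,\tilde k,\tilde k,1)$. The entries remain nonnegative by \eqref{eq:slack}, because $\tilde k-k>-(k-3)$.

The cumulative sum $c$ becomes $c+(\tilde k-k)\theta(c)$. This function is strictly increasing and maps $[2,k-1]$ affinely onto $[2,\tilde k-1]$. Every other cumulative sum shifts by a constant. The map is therefore monotone, and the same construction from $\tilde k$ to $k$ is its inverse. It is also a homeomorphism of polytopes, so it preserves the positive tables. \qed

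\subsection{Proof of Theorem \ref{thm:main}}

\textsc{Step 1.} (Existence). If both outcomes are continuous, hold the copula fixed. If both are binary, the local Gaussian correlation is an increasing bijection from $\Gamma(M)$ onto $[-1,1]$, and from $\Gamma_+(M)$ onto $(-1,1)$. Hold it fixed.

If $Y$ is binary and $W$ is continuous, then $A=\{0,a,1\}$ and $B=[0,1]$. Associate with $C$ the ROC curve, which is the set traced by
\[
v\mapsto(\xi,\eta)=\left(\frac{C(a,v)}{a},\ \frac{v-C(a,v)}{1-a}\right).
\]
Every continuous nondecreasing curve from $(0,0)$ to $(1,1)$ arises from exactly one $C$, through the parameterization $v=a\xi+(1-a)\eta$. We have $C\le C'$ if and only if each point of the first curve lies weakly to the northwest of some point of the second. Also, $C$ is regular if and only if the slopes of its curve are bounded away from zero and infinity. Neither property involves $a$, so holding the curve fixed is admissible.

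\textsc{Step 2.} (Nonexistence when neither outcome is binary). Suppose that some outcome has an atom. For each outcome, divide the line into three intervals of positive probability and reweight them to $1/3$ each. This gives $M\in\mM(M_0)$ with no atom above $1/3$. Another member $\tilde M$ has an atom of mass $1/2$. Then \eqref{eq:ranges} fails, and Theorem \ref{thm:rigid} excludes an admissible rule.

\textsc{Step 3.} (Nonexistence when one outcome is binary). Let $A=\{0,a,1\}$, and let $W$ have an atom without being binary. Keep $B$ fixed. By Lemma \ref{lem:reg}, it suffices to find two values of $a$ for which the sets $\mC(A,B)$ are not order isomorphic.

Suppose first that $B$ has a gap $(b_1,b_2)$ with $0<b_1<b_2<1$. If $a=b_1$, then $U=\lo_{(a,a,a)}$ on $A\times B$, so the greatest element of $\mQ$ is irreducible. If $b_1<a<b_2$, then $\lo_{(a,b,t)}$ is strictly below $U$ at $(a,b_2)$ when $b\le b_1$, and at $(a,b_1)$ when $b\ge b_2$. The greatest element is then not irreducible. By Lemma \ref{lem:points} and its proof, the two sets are not isomorphic.

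Otherwise $B^\circ$ is an interval with endpoints $b_1<b_2$. Reversing both outcomes if necessary, we have $b_1>0$. Then $\Omega$ is a surface whose boundary consists of the fibers over $b_1$ and, if $b_2<1$, over $b_2$. If $a\le b_1$, every point is below a boundary point, since $(a,b,t)\preceq(a,b_1,t)\in\Omega$. If $b_1<a<b_2$, any $(a,b,t)\in\Omega$ above $(a,a,a-\eps)$ satisfies $|b-a|<\eps$, so it is not on the boundary when $\eps$ is small. The map $\varphi$ of Lemma \ref{lem:points} would preserve both the order and the boundary. Again the two sets are not isomorphic. This completes part (i).

\textsc{Step 4.} (Uniqueness). The first claim of part (ii) is Theorem \ref{thm:rigid}(i). For the second, choose a regular copula $C$ whose four images under the symmetries are distinct, and let $F=C(F_Y,F_W)$. Write $M_r=(1-r)M+r\tilde M$. For each symmetry $\gamma$, the set $\{r:\gamma_{M,M_r}=\gamma\}$ is the set of $r$ for which $T_{M,M_r}F$ equals $\gamma C$ evaluated at the marginals $M_r$. It is closed by continuity. These four sets partition the connected set $[0,1]$, and the one for the identity contains $0$. Hence it contains $1$. \qed

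\end{document}
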